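\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Bb}{\mathscr{B}_b(\mathsf{X})}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Variance Bound for\\[1mm]
Coupled Markov Chains in Multilevel Monte Carlo}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note concerns the multilevel Markov chain Monte Carlo method of Jasra, Law
and Xu, in which the chains at two neighbouring levels are driven by the same
random numbers. Their main theorem says that $N_l$ steps of the pair estimate the
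difference between the levels with mean square error
$\mathcal{O}(h_l^{\beta}/N_l)$, where $h_l$ is the discretization parameter. We
give a short and elementary proof. The square is expanded, and each cross term is
bounded by conditioning half-way between its two times. No Poisson equation or
martingale inequality is needed. The argument uses only three of the five
original assumptions, does not need a compact state space, and gives an explicit
constant.
\end{abstract}

\section{Introduction}

Suppose that one wants the expectation $\pi(\varphi)$ of a function $\varphi$
under a probability measure $\pi$, and that $\pi$ is accessible only through
approximations $\pi_0,\pi_1,\dots$ of increasing accuracy and cost. Multilevel
Monte Carlo \cite{giles,hein} estimates each term of
\begin{equation}\label{eq:ml}
\pi_L(\varphi)=\pi_0(\varphi)+\sum_{l=1}^L[\pi_l-\pi_{l-1}](\varphi)
\end{equation}
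separately. Work is saved if the expensive differences can be estimated with small
variance, since they then need few samples.

Jasra, Law and Xu \cite{jlx} treat the case where each $\pi_l$ has to be sampled by
Markov chain Monte Carlo (MCMC). They write the samplers as iterated random maps
and feed one sequence of random numbers to levels $l$ and $l-1$. Their main result,
\cite[Theorem 3.1]{jlx}, is that the time average of the difference has mean square
error $\mathcal{O}(h_l^\beta/N_l)$. Each of the two factors is easy to obtain alone:
$h_l^\beta$ because the chains stay close, and $1/N_l$ because they mix. The
difficulty is to have both at once. In \cite{jlx} this is done by solving a Poisson
equation at each level, proving that the solutions are Lipschitz, comparing them
through a double perturbation series, and estimating a martingale and its
remainder. We know of no other proof of the theorem.

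Related estimators have been studied in several settings. Coupled chains serve as
control variates in \cite{goodman,pinto}. Time averages of coupled processes are
analyzed in \cite{johndrow} for maximal couplings and in \cite{darshan} for
diffusions, in both cases with Poisson equations. Eg\'ea and Panloup \cite{egea}
analyze multilevel averages of Euler schemes by the classical route of summing
covariances; their assumptions are different, and their estimates involve a
logarithm of the step size. The fact that a contracting chain stays close to a
small perturbation of itself is basic to perturbation theory \cite{rs,rsq}.

We also sum covariances. The contribution of this note is a way to bound them with
both factors at once. To look $i+j$ steps ahead, we condition after $i$ steps. Two
terms result. One is again a difference between the two chains, for a test
function whose Lipschitz constant has been contracted $j$ times. The other is a
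small centred function of the coarse chain alone, which has had $i$ steps to mix.
Both are of order $h_l^{\beta/2}$, and both decay geometrically when $i\approx j$.
The proof uses only the Markov property and the inequalities of Minkowski, Jensen
and Cauchy--Schwarz.

Section \ref{sec:method} recalls the method, Section \ref{sec:theory} states the
assumptions and results, and Section \ref{sec:summary} is a summary. Complete
proofs are in Appendix \ref{app:var}.

\section{Methodology}\label{sec:method}

\subsection{Notations}

The state space $\sX$ is a separable metric space with its Borel $\sigma$-algebra
$\mathcal{X}$, and the distance is written $|x-y|$. This includes the setting of
\cite{jlx}, where $\sX$ is compact and $|\cdot|$ is the $\mathbb{L}_1$-norm. The
bounded measurable real functions form the space $\Bb$, with supremum norm
$\|\varphi\|$. The Lipschitz functions form $\Lip(\sX)$, and $\|\varphi\|_{\Lip}$
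is the Lipschitz constant. For a measure $\nu$ and a Markov kernel $K$ we put
$\nu(\varphi)=\int\varphi\,d\nu$ and $K(\varphi)(x)=\int\varphi(y)K(x,dy)$. The
$n$-step kernel is $K^n$, with $K^0$ the identity. Total variation is normalized as
$\|\nu-\nu'\|_{\mathrm{tv}}=\sup_{A\in\mathcal{X}}|\nu(A)-\nu'(A)|$. For a real
random variable $Z$, $\|Z\|_2=\bbE[Z^2]^{1/2}$.

\subsection{Set-Up}

Let $(\sU,\mathcal{U},\mu)$ be a probability space. Each level $l\geq0$ has a
discretization parameter $h_l>0$, a probability measure $\pi_l$ on $\sX$ and a
jointly measurable map $\xi_l:\sX\times\sU\to\sX$. We write $K_l(x,\cdot)$ for the
law of $\xi_l(x,U)$ when $U\sim\mu$. The maps are chosen so that $\pi_l$ is
invariant for $K_l$.

\subsection{Approach}

The method of \cite{jlx} at level $l\geq 1$ takes a point $x_0\in\sX$ and
i.i.d.~variables $(U_n(l))_{n\geq1}$ with law $\mu$. It starts from
$\overline{X}_0(l)=\underline{X}_0(l)=x_0$ and runs
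$$
\overline{X}_n(l)=\xi_l(\overline{X}_{n-1}(l),U_n(l)),\qquad
\underline{X}_n(l)=\xi_{l-1}(\underline{X}_{n-1}(l),U_n(l)).
$$
The $l$th difference in \eqref{eq:ml} is estimated by a time average, whose error is
$$
f_l:=\frac{1}{N_l}\sum_{n=1}^{N_l}
\big\{[\varphi(\overline{X}_n(l))-\varphi(\underline{X}_n(l))]
-[\pi_l-\pi_{l-1}](\varphi)\big\}.
$$
Different values of $l$ use independent random numbers, and $\pi_0(\varphi)$ is
estimated from a single chain with kernel $K_0$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

These are the five assumptions of \cite{jlx}, with their constants named. Here
$\rho,\tau\in(0,1)$, $\beta>0$, and $C_1,C_2,C_3,C_5$ are finite. Each inequality
is required for all $x,y\in\sX$.

\begin{itemize}
\item[(\textbf{A1})] For $l\geq0$ and $n\geq1$,
$$\|K_l^n(x,\cdot)-\pi_l\|_{\mathrm{tv}}\leq C_1\rho^n.$$
\item[(\textbf{A2})] For $l\geq1$ and $\varphi\in\Bb\cap\Lip(\sX)$,
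$$|K_l(\varphi)(x)-K_l(\varphi)(y)|\leq C_2(\|\varphi\|\vee\|\varphi\|_{\Lip})|x-y|.$$
\item[(\textbf{A3})] For $l\geq1$ and $\varphi\in\Bb$,
$$|[\pi_l-\pi_{l-1}](\varphi)|\leq C_3\|\varphi\|h_l^\beta,\qquad
\|K_l(\varphi)-K_{l-1}(\varphi)\|\leq C_3\|\varphi\|h_l^\beta.$$
\item[(\textbf{A4})] For $l\geq1$,
$$\int_{\sU}|\xi_l(x,u)-\xi_l(y,u)|^2\mu(du)\leq\tau|x-y|^2.$$
\item[(\textbf{A5})] For $l\geq1$,
$$\int_{\sU}|\xi_l(x,u)-\xi_{l-1}(x,u)|^2\mu(du)\leq C_5h_l^\beta.$$
\end{itemize}

We may and do take $C_1\geq1$, so that (A1) also holds for $n=0$. Assumption (A2)
is listed only for comparison and is never used. Assumption (A3) is used only for
Proposition \ref{prop:bias}.

\subsection{Main Result}

By independence of the levels,
$$
\bbE\Big[\Big(\sum_{l=1}^Lf_l\Big)^2\Big]
=\sum_{l=1}^L\bbE[f_l^2]+\sum_{l\neq q}\bbE[f_l]\,\bbE[f_q],
$$
so the first two moments of $f_l$ are what matter. The bound on the first moment is
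\cite[Proposition 3.1]{jlx}. It plays no part in the proof of the theorem, and is
included because it follows in a few lines from the same identity.

\begin{prop}\label{prop:bias}
Under (A1) and (A3) there is a finite $C$, depending only on $C_1$, $C_3$ and
$\rho$, such that for all $l\geq1$, $N_l\geq1$ and $\varphi\in\Bb$,
$$
|\bbE[f_l]|\leq\frac{C\|\varphi\|h_l^\beta}{N_l}.
$$
\end{prop}

\begin{theorem}\label{theo:main}
Under (A1), (A4) and (A5), for all $l\geq1$, $N_l\geq1$ and
$\varphi\in\Bb\cap\Lip(\sX)$,
$$
\bbE[f_l^2]\leq\frac{C\|\varphi\|_{\Lip}^2h_l^\beta}{N_l},
\qquad\text{where}\quad
C=\frac{16\,C_5}{(1-\sqrt\tau)^2}\Big(\frac{1}{1-\sqrt\tau}+\frac{C_1}{1-\rho}\Big).
$$
\end{theorem}

This contains \cite[Theorem 3.1]{jlx}, which assumes (A1--5) and compactness, and
has the larger factor $(\|\varphi\|\vee\|\varphi\|_{\Lip})^2$ on the right. The
constant is free of $x_0$, so the bound also holds for a common random starting
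point that is independent of $(U_n(l))_{n\geq 1}$.

\begin{rem}
An extension to test functions that depend on the level is anticipated in
\cite[Remark 3.1]{jlx}. The same proof gives one; see Remark \ref{rem:level}.
\end{rem}

\section{Summary}\label{sec:summary}

The variance bound of \cite{jlx} follows from a one-step recursion for the distance
between the chains and one identity for conditional expectations. The identity
divides the work: the fine chain supplies contraction, and the coarse chain supplies
mixing. For this reason the two kernels need not be close in total variation, and
nothing has to be known about the ergodicity of the pair. We have kept the
contraction assumption (A4), which remains a real restriction for samplers with an
accept/reject step.

\appendix

\section{Variance Results}\label{app:var}

Fix $l\geq1$ and abbreviate
$$
P=K_l,\quad Q=K_{l-1},\quad X_n=\overline{X}_n(l),\quad Y_n=\underline{X}_n(l),
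\quad U_n=U_n(l),\quad N=N_l.
$$
Let $\cF_n=\sigma(U_1,\dots,U_n)$, with $\cF_0$ trivial. With respect to this
filtration, $(X_n)$ and $(Y_n)$ are Markov chains with kernels $P$ and $Q$. For
$\psi\in\Bb$ set
$$
D_n(\psi)=\psi(X_n)-\psi(Y_n)-[\pi_l-\pi_{l-1}](\psi),
$$
so that $f_l=N^{-1}\sum_{n=1}^ND_n(\varphi)$.

There are two lemmata. The first is standard. Its distance estimate corresponds to
\cite[Lemma A.3]{jlx} and is proved here by the usual recursion of perturbation
theory (cf.~\cite{rs,rsq}). The contraction of Lipschitz constants is used in the
same way in \cite{joulin}.

\begin{lem}\label{lem:close}
Assume (A1), (A4) and (A5). Put $a=\sqrt\tau$ and
$\delta=(C_5h_l^\beta)^{1/2}/(1-a)$. For all $n\geq0$ and
$\psi\in\Bb\cap\Lip(\sX)$,
$$
\|P^n\psi-Q^n\psi\|\leq\delta\|\psi\|_{\Lip},\qquad
\|D_n(\psi)\|_2\leq2\delta\|\psi\|_{\Lip},\qquad
\|P^n\psi\|_{\Lip}\leq a^n\|\psi\|_{\Lip}.
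$$
\end{lem}

\begin{proof}
Let $d_n=\bbE[|X_n-Y_n|^2]^{1/2}$. We have
$$
|X_{n+1}-Y_{n+1}|\leq|\xi_l(X_n,U_{n+1})-\xi_l(Y_n,U_{n+1})|
+|\xi_l(Y_n,U_{n+1})-\xi_{l-1}(Y_n,U_{n+1})|,
$$
and $U_{n+1}$ is independent of $(X_n,Y_n)$. Minkowski's inequality, (A4) and (A5)
give $d_{n+1}\leq ad_n+(1-a)\delta$. As $d_0=0$, we get $d_n\leq\delta$ for all
$n$, and hence
\begin{equation}\label{eq:close}
\|\psi(X_n)-\psi(Y_n)\|_2\leq\delta\|\psi\|_{\Lip}.
\end{equation}
The variable in \eqref{eq:close} has mean $P^n\psi(x_0)-Q^n\psi(x_0)$, and $x_0$ is
arbitrary. This proves the first bound. Letting $n\to\infty$ in it gives
$|[\pi_l-\pi_{l-1}](\psi)|\leq\delta\|\psi\|_{\Lip}$ by (A1), which with
\eqref{eq:close} proves the second. The third follows by iterating
$$
|P\psi(x)-P\psi(y)|\leq\|\psi\|_{\Lip}\int_{\sU}|\xi_l(x,u)-\xi_l(y,u)|\mu(du)
\leq a\|\psi\|_{\Lip}|x-y|,
$$
where the last step is Cauchy--Schwarz and (A4).
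\end{proof}

The second lemma is the key step. It is a centred version, along the coupled
chains, of the algebraic identity $P^{i+j}-Q^{i+j}=(P^i-Q^i)P^j+Q^i(P^j-Q^j)$. It
needs none of (A1--5).

\begin{lem}\label{lem:split}
Let $\varphi\in\Bb$ and $n,i,j\geq0$, and put $w_j=P^j\varphi-Q^j\varphi$. Then
\begin{equation}\label{eq:split}
\bbE[D_{n+i+j}(\varphi)\,|\,\cF_n]
=\bbE[D_{n+i}(P^j\varphi)\,|\,\cF_n]+\big\{Q^iw_j(Y_n)-\pi_{l-1}(w_j)\big\}.
\end{equation}
\end{lem}

\begin{proof}
Let $m=n+i$. By the Markov property,
$$
\bbE[\varphi(X_{m+j})-\varphi(Y_{m+j})\,|\,\cF_m]
=P^j\varphi(X_m)-P^j\varphi(Y_m)+w_j(Y_m).
$$
Since $\pi_lP^j=\pi_l$ and $\pi_{l-1}Q^j=\pi_{l-1}$,
$$
[\pi_l-\pi_{l-1}](\varphi)=[\pi_l-\pi_{l-1}](P^j\varphi)+\pi_{l-1}(w_j).
$$
Subtract the second equation from the first and condition on $\cF_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Put $\epsilon=C_3h_l^\beta$. From (A3) and $P^{n+1}-Q^{n+1}=(P-Q)P^n+Q(P^n-Q^n)$,
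induction gives $\|P^n\psi-Q^n\psi\|\leq n\epsilon\|\psi\|$ for $\psi\in\Bb$.
Therefore $\|w_j\|\leq j\epsilon\|\varphi\|$ and, by (A3) again,
$|\bbE[D_i(\psi)]|\leq(i+1)\epsilon\|\psi\|$. Take
$\psi=P^j\varphi-\pi_l(\varphi)$, for which $D_i(\psi)=D_i(P^j\varphi)$ and
$\|\psi\|\leq2C_1\rho^j\|\varphi\|$. Then \eqref{eq:split} with $n=0$ and (A1)
yield
$$
|\bbE[D_{i+j}(\varphi)]|\leq2C_1\epsilon\|\varphi\|\{(i+1)\rho^j+j\rho^i\}.
$$
For $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$ the expression in braces is at
most $(k+1)\rho^{\lfloor k/2\rfloor}$, which is summable. Sum over
$1\leq k\leq N$ and divide by $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Write $D_n=D_n(\varphi)$ and $b=\delta\|\varphi\|_{\Lip}$. By Lemma
\ref{lem:close},
\begin{equation}\label{eq:three}
\|D_n\|_2\leq2b,\qquad\|D_{n+i}(P^j\varphi)\|_2\leq2ba^j,\qquad\|w_j\|\leq b.
\end{equation}
So the first term on the right of \eqref{eq:split} has $\mathbb{L}_2$-norm at most
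$2ba^j$, by Jensen's inequality. The second is at most $2bC_1\rho^i$ in absolute
value, by (A1). As $D_n$ is $\cF_n$-measurable, Cauchy--Schwarz gives
$$
|\bbE[D_nD_{n+i+j}]|\leq\|D_n\|_2\,\big\|\bbE[D_{n+i+j}\,|\,\cF_n]\big\|_2
\leq4b^2(a^j+C_1\rho^i).
$$
For a lag $k\geq0$ choose $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. As $k$
varies, each value of $i$ and each value of $j$ occurs at most twice. Thus
\begin{equation}\label{eq:final}
\bbE[f_l^2]\leq\frac{2}{N^2}\sum_{n=1}^N\sum_{k\geq0}|\bbE[D_nD_{n+k}]|
\leq\frac{16b^2}{N}\Big(\frac{1}{1-a}+\frac{C_1}{1-\rho}\Big).
\end{equation}
Since $b^2=C_5h_l^\beta\|\varphi\|_{\Lip}^2/(1-a)^2$, this is the stated bound.
\end{proof}

\begin{rem}\label{rem:level}
Suppose that the two levels use different functions,
$\varphi_l\in\Bb\cap\Lip(\sX)$ and $\varphi_{l-1}\in\Bb$, so that $f_l$ is the
average of
$$
D_n=\varphi_l(X_n)-\varphi_{l-1}(Y_n)-\pi_l(\varphi_l)+\pi_{l-1}(\varphi_{l-1}).
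$$
The proof of Lemma \ref{lem:split} gives \eqref{eq:split} with this $D_{n+i+j}$ on
the left, $P^j\varphi_l$ on the right and $w_j=P^j\varphi_l-Q^j\varphi_{l-1}$. Also
$D_n=D_n(\varphi_l)+w_0(Y_n)-\pi_{l-1}(w_0)$, so Lemma \ref{lem:close} gives
\eqref{eq:three} with
$b=\delta\|\varphi_l\|_{\Lip}+\|\varphi_l-\varphi_{l-1}\|$. Hence
\eqref{eq:final} holds with this $b$. In particular, the rate $h_l^\beta/N_l$
persists if $\sup_l\|\varphi_l\|_{\Lip}<\infty$ and
$\|\varphi_l-\varphi_{l-1}\|=\mathcal{O}(h_l^{\beta/2})$.
\end{rem}

\end{document}
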